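\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cd}{\mathcal{C}^d}
\newcommand{\Car}{\mathcal{C}_{ar}^d}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}

\title{On mass distributions of topologically typical multivariate
Archimedean copulas: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Despite their simple form, most Archimedean copulas have no density. Dietrich
and Trutschnig showed that in every dimension $d\ge2$ a typical Archimedean
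copula, in the sense of Baire category for the uniform metric, has full support,
has no discrete component and fails to be absolutely continuous. We give a short
proof whose only input from the theory of Archimedean copulas is the integral
representation of their generators. The category argument takes place directly
in the space of copulas, and it shows more: a typical Archimedean copula is
purely singular. The same approach gives the exact masses of the three
components of an Archimedean copula and recovers the results of Dietrich and
Trutschnig on dense non-existence of mixed partial derivatives.
\end{abstract}

\section{Introduction}
An Archimedean copula is built from one univariate function, its generator
$\psi$, and the pseudo-inverse $\varphi$ of $\psi$:
\begin{equation}\label{eq:arch}
C(\x)=\psi\bigl(\varphi(x_1)+\dots+\varphi(x_d)\bigr),\qquad \x\in[0,1]^d.
\end{equation}
Baire category gives a meaning to the question of how most members of this
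family $\Car$ distribute their mass. A subset of a metric space is
\emph{meager} if it is a countable union of nowhere dense sets, and of
\emph{second category} otherwise. Complements of meager sets are
\emph{co-meager}, and a property is \emph{typical} if it holds on a co-meager
set. We always use the uniform metric.

Durante, Fern\'andez-S\'anchez and Trutschnig proved that a typical copula is
concentrated on a Lebesgue null set \cite{DFT15} and that a typical bivariate
Archimedean copula is strict \cite{DFT16}. The main theorem of Dietrich and
Trutschnig \cite[Corollary 6.14]{DT} says that, for every $d\ge2$, a typical
element of $\Car$ has full support, has no discrete component, and is not
absolutely continuous. They prove category results for normalized Williamson
measures and then transfer them to copulas. This uses several theorems from
\cite{KDT}: a homeomorphism between the two spaces, a formula for the Markov
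kernel in terms of derivatives of $\psi$ of order $d-1$, formulas for the masses
of level sets, and approximation results that respect the normalization. To see
that co-meager sets are of second category, they also embed the Williamson
measures densely into an auxiliary complete space.

The proof given here needs none of these results and never differentiates
$\psi$. Consider three properties of a copula: it has full support, it is
concentrated on a Lebesgue null set, and none of its level sets carries mass.
Each defines a $G_\delta$ set in the space of \emph{all} copulas, so the issue is
denseness in $\Car$. By McNeil and Ne\v{s}lehov\'a \cite{MN}, every Archimedean
copula is induced by a positive random variable $R$. Replacing $R$ by a nearby
variable that ranges over the positive rationals gives the first two properties.
Adding a little uniform noise to $R$ gives the third, which for Archimedean
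copulas excludes a discrete component. We only need continuity of the passage
from $R$ to the copula, so no normalization is required. The conclusion is
stronger than in \cite{DT}, since the absolutely continuous component of a
typical Archimedean copula turns out to vanish altogether.

Several ingredients are known. The stochastic representation in
Lemma~\ref{lem:rep} is due to \cite{MN}; it is also used without normalization
in \cite{D26}. Lemmas~\ref{lem:kernel} and \ref{lem:mass} derive from it facts
that are essentially contained in \cite{DT,KDT,MN}. Category arguments for
measures are classical \cite{DF}, and obtaining typical singular continuity from
two dense families of opposite type is the scheme of Simon's Wonderland theorem
\cite{Simon}. Our $G_\delta$ arguments for supports and level sets adapt
\cite[Lemmas 6.3 and 6.10]{DT} to copulas, and mixing in a fully supported law
with weight $1/n$ is as in \cite[Lemma A.1]{DT}. The diagonal condition in the
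proof of Lemma~\ref{lem:baire} comes from Ling's representation theorem
\cite{Ling}; see also \cite{DFT16}.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:mass} reads off the mass
distribution of the copula from $R$, Section~\ref{sec:der} does the same for its
derivatives, and Section~\ref{sec:cat} contains the category argument. The main
result is Theorem~\ref{thm:main}. Its proof uses only
Lemmas~\ref{lem:rep}--\ref{lem:mass} and \ref{lem:dense}--\ref{lem:baire}.
Theorem~\ref{thm:masses} and Section~\ref{sec:der} are included because they
also give short proofs of the other two principal results of \cite{DT}, namely
Theorems 3.12 and 5.2 there.

\section{Notation and preliminaries}\label{sec:not}
\subsection{Copulas and their components}
Fix $d\ge2$ and put $\I=[0,1]$. For a vector $\z$ with non-negative entries,
$|\z|$ is the sum of the entries. Inequalities between vectors are
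coordinatewise. Lebesgue measure in dimension $m$ is $\lambda_m$, and
$\mu\perp\lambda_m$ means that $\mu$ is concentrated on a $\lambda_m$-null set.

Let $\Cd$ be the set of $d$-dimensional copulas with the uniform metric
$d_\infty$, and let $\mu_C$ be the probability measure on $\I^d$ with
distribution function $C$. The space $\Cd$ is compact, and $C_n\to C$ in $\Cd$
is equivalent to weak convergence $\mu_{C_n}\to\mu_C$ (see \cite{DS}). By the
Portmanteau theorem, $C_n\to C$ therefore implies
\begin{equation}\label{eq:port}
\liminf_n\mu_{C_n}(O)\ge\mu_C(O),\qquad \limsup_n\mu_{C_n}(F)\le\mu_C(F)
\end{equation}
for $O$ open and $F$ closed in $\I^d$. We use Baire's theorem in the following
form (see \cite{Ox}): in a non-empty $G_\delta$ subset of a compact metric
space, every co-meager set is dense and of second category.

A finite Borel measure $m$ on the line splits uniquely as
$m=m^{abs}+m^{dis}+m^{sing}$ into an absolutely continuous, a discrete and a
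singular part. Here \emph{singular} means atomless and concentrated on a
Lebesgue null set. For $\X\sim C$ let $\nu_C$ be the law of
$\X'=(X_1,\dots,X_{d-1})$, and let the Markov kernel $K_C(\x,\cdot)$ be the
conditional law of $X_d$ given $\X'=\x$. Its three parts $K_C^*(\x,\cdot)$ depend
measurably on $\x$ \cite{Lange}. As in \cite{DT,KDT}, the \emph{components} of
$C$ are the measures
\[
\mu_C^{*}(G)=\int K_C^{*}(\x,G_\x)\,d\nu_C(\x),\qquad *\in\{abs,dis,sing\},
\]
where $G_\x=\{y:(\x,y)\in G\}$. They add up to $\mu_C$. An Archimedean copula is
called absolutely continuous, discrete or singular if the respective component
equals $\mu_C$.

\subsection{Archimedean copulas and radial variables}
A \emph{generator} is a continuous non-increasing function
$\psi:[0,\infty]\to\I$ with $\psi(0)=1$ and $\psi(\infty)=0$ that decreases
strictly as long as it is positive. Put $\varphi(y)=\min\{z:\psi(z)=y\}$ and
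$b=\varphi(0)\in(0,\infty]$. Then $\psi:[0,b]\to\I$ is a homeomorphism with
inverse $\varphi$. The family $\Car$ consists of the copulas of the form
\eqref{eq:arch}, and such a copula is \emph{strict} if $b=\infty$. Replacing
$\psi(z)$ by $\psi(cz)$ with $c>0$ does not change the copula.

The following description of $\Car$, on which \cite{DT} is based as well, is the
only result about Archimedean copulas that we quote.

\begin{theorem}[{\cite[Theorem 2.2 and Corollary 3.1]{MN}, building on
\cite{W}}]
A function $\psi$ is a generator for which \eqref{eq:arch} is a copula if and
only if there is a random variable $R$ with values in $(0,\infty)$ such that
\begin{equation}\label{eq:W}
\psi(z)=\mathbb{E}\bigl[(1-z/R)_+^{d-1}\bigr],\qquad z\ge0.
\end{equation}
\end{theorem}

We write $C_R$ for this copula and $\rho$ for the law of $R$. By \eqref{eq:W},
$\psi(z)=0$ holds exactly when $R\le z$ almost surely, so $b$ is the essential
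supremum of $R$. Also by \eqref{eq:W}, $\psi$ is convex, and hence so is
$\varphi$. In particular, they are locally Lipschitz on $(0,\infty)$ and $(0,1)$,
respectively. The Williamson measure of \cite{DT} is the law of $1/R$, with $R$
scaled so that $\psi(1)=1/2$.

\section{Mass distributions of Archimedean copulas}\label{sec:mass}
In this section and the next, $C=C_R$. Let $\bS$ be independent of $R$ and
uniform on the simplex $\Delta=\{\s\in(0,1)^d:|\s|=1\}$, and define
\begin{equation}\label{eq:X}
\X=\bigl(\psi(RS_1),\dots,\psi(RS_d)\bigr).
\end{equation}
We begin with the representation from \cite[Theorem 3.1]{MN} and its proof.

\begin{lemma}\label{lem:rep}
We have $\X\sim C$. Almost surely, $\varphi(X_i)=RS_i$ for all $i$ and
$C(\X)=\psi(R)$.
\end{lemma}
\begin{proof}
For $\z\ge\mathbf{0}$, the set $\{\s\in\Delta:\s>\z\}$ equals
$\z+(1-|\z|)\Delta$ if $|\z|<1$ and is empty otherwise. Thus
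$\PP(\bS>\z)=(1-|\z|)_+^{d-1}$, and \eqref{eq:W} gives
$\PP(R\bS>\z)=\psi(|\z|)$. For $\x\in(0,1]^d$, taking $z_i=\varphi(x_i)$ yields
$\PP(\X<\x)=C(\x)$. As $C$ is continuous, $\X\sim C$. The other claims follow
from $RS_i<R\le b$ and $|\bS|=1$.
\end{proof}

For $\x\in\I^{d-1}$ write $a(\x)=\varphi(x_1)+\dots+\varphi(x_{d-1})$, and let
$\rho_\x$ be the conditional law of $R$ given $\X'=\x$.

\begin{lemma}\label{lem:kernel}
We have $\nu_C\ll\lambda_{d-1}$. For $\nu_C$-almost every $\x$, with $a=a(\x)$,
the measure $\rho_\x$ is concentrated on $(a,a+b)$ and satisfies
$\rho_\x\ll\rho$, and $K_C(\x,\cdot)$ is its image under the bijection
\[
T_a:(a,a+b)\to(0,1),\qquad T_a(r)=\psi(r-a).
\]
\end{lemma}
\begin{proof}
Put $\Z=(RS_1,\dots,RS_{d-1})$. Given $R=r$, this vector is uniform on
$\{\z>\mathbf{0}:|\z|<r\}$. So $(\Z,R)$ has the density
$(d-1)!\,r^{1-d}\mathbf{1}_{\{|\z|<r\}}$ with respect to
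$\lambda_{d-1}\otimes\rho$ on $(0,\infty)^d$. Hence $\Z$ has a Lebesgue density,
and the conditional law of $R$ given $\Z$ has a $\rho$-density.

Applied coordinatewise, $\varphi$ is a locally Lipschitz homeomorphism
$(0,1)^{d-1}\to(0,b)^{d-1}$ that takes $\X'$ to $\Z$. It maps null sets to null
sets, so $\nu_C\ll\lambda_{d-1}$. Conditioning on $\X'$ is the same as
conditioning on $\Z$, so $\rho_\x\ll\rho$. Finally, almost surely
$R-a(\X')=RS_d\in(0,b)$ and $X_d=\psi(R-a(\X'))$.
\end{proof}

The next lemma collects what the category argument needs.

\begin{lemma}\label{lem:mass}
\leavevmode
\begin{enumerate}
\item[(i)] If $\rho$ charges every non-empty open subset of $(0,\infty)$, then
$\mu_C$ has support $\I^d$.
\item[(ii)] If $\rho$ is discrete, then $\mu_C\perp\lambda_d$.
\item[(iii)] The measure $\rho$ is atomless if and only if $\mu_C(\{C=t\})=0$
for all $t\in\I$. In this case $\mu_C^{dis}=0$.
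\item[(iv)] If $\mu_C\perp\lambda_d$, then $\mu_C^{abs}=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The map $(r,\s)\mapsto(\psi(rs_1),\dots,\psi(rs_d))$ is continuous on
$(0,\infty)\times\Delta$, and its range contains $(0,1)^d$. A non-empty open
subset of $\I^d$ therefore has a non-empty open preimage, which $(R,\bS)$ hits
with positive probability.

(ii) Let $D\subset(0,\infty)$ be countable with $\rho(D)=1$. By
Lemma~\ref{lem:rep}, $\mu_C$ is concentrated on
$N=\{(\x,y):a(\x)+\varphi(y)\in D\}$. Since $\varphi$ is injective, every section
$N_\x$ is countable. Fubini's theorem gives $\lambda_d(N)=0$.

(iii) By Lemma~\ref{lem:rep} and $R\le b$,
\[
\mu_C(\{C=t\})=\PP(\psi(R)=t)=\PP(R=\varphi(t)).
\]
As $\varphi(\I)=[0,b]$, the equivalence follows. If $\rho$ is atomless, then for
$\nu_C$-almost every $\x$ so are $\rho_\x\ll\rho$ and its bijective image
$K_C(\x,\cdot)$.

(iv) Let $\lambda_d(N)=0$ and $\mu_C(N)=1$. By Fubini's theorem and
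$\nu_C\ll\lambda_{d-1}$, the section $N_\x$ is Lebesgue null for $\nu_C$-almost
every $\x$. Hence $\mu_C^{abs}(N)=0$, while
$\mu_C^{abs}(N^c)\le\mu_C(N^c)=0$.
\end{proof}

Although it is not needed later, Lemma~\ref{lem:kernel} also determines the mass
of each component.

\begin{theorem}\label{thm:masses}
For $*\in\{abs,dis,sing\}$ we have $\mu_C^*(\I^d)=\rho^*((0,\infty))$.
\end{theorem}
\begin{proof}
Partition $(0,\infty)$ into three Borel sets $E^*$ such that $\rho^*$ is the
restriction of $\rho$ to $E^*$. Since $\rho_\x\ll\rho$, the restriction of
$\rho_\x$ to $E^*$ is of type $*$. So is its image under $T_a$, because $T_a$ and
its inverse $a+\varphi$ are locally Lipschitz. By uniqueness of the
decomposition, this image is $K_C^*(\x,\cdot)$. Therefore
$\mu_C^*(\I^d)=\int\rho_\x(E^*)\,d\nu_C(\x)=\rho(E^*)$.
\end{proof}

The map $r\mapsto1/r$ preserves the three types, so $\rho$ may be replaced by
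the Williamson measure. In particular, a component of $C$ vanishes exactly when
the same part of the Williamson measure does, which is
\cite[Theorem 3.12]{DT}.

\section{Mixed partial derivatives of Archimedean copulas}\label{sec:der}
The atoms of $\rho$ also locate the points where the mixed derivative of order
$d-1$ fails to exist; compare \cite[Theorems 5.2 and 5.4]{DT}.

\begin{theorem}\label{thm:der}
Let $(\x,y)\in(0,1)^{d-1}\times(0,1)$. If $d=2$, assume that $\varphi$ is
differentiable at $x_1$. Then $\partial_1\cdots\partial_{d-1}C(\x,y)$ exists if
and only if $a(\x)+\varphi(y)$ is not an atom of $\rho$. The same holds for
every other order of these $d-1$ differentiations.
\end{theorem}
\begin{proof}
For $z>\varepsilon>0$, the one-sided $z$-derivatives of order $k\le d-1$ of
$(1-z/r)_+^{d-1}$ are bounded in modulus by $(d-1)!\,\varepsilon^{-k}$,
uniformly in $r$. We may thus differentiate \eqref{eq:W} under the integral. For
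$g=\psi^{(d-2)}$ and its one-sided derivatives $D^\pm g$ we obtain, for $z>0$,
\begin{align*}
g(z)&=(-1)^d(d-1)!\int r^{1-d}(r-z)_+\,d\rho(r),\\
D^+g(z)-D^-g(z)&=(-1)^d(d-1)!\,z^{1-d}\rho(\{z\}).
\end{align*}
If $d\ge3$, then $\psi'$ exists and is negative on $(0,b)$, so $\varphi$ is
differentiable on $(0,1)$. For every $d$ we have $\varphi'(x_i)<0$, since
$\varphi$ is convex and strictly decreasing. Throughout $(0,1)^d$ the chain rule
gives
\[
\partial_2\cdots\partial_{d-1}C(\x,y)=g(z)\prod_{i=2}^{d-1}\varphi'(x_i),
\qquad z=a(\x)+\varphi(y);
\]
for $d=2$ this is just \eqref{eq:arch}. The right and left derivatives of this
expression in $x_1$ are $D^-g(z)$ and $D^+g(z)$, each multiplied by
$\prod_{i=1}^{d-1}\varphi'(x_i)\ne0$. They agree exactly when $\rho(\{z\})=0$.
The last claim follows from the symmetry of $C$.
\end{proof}

Following \cite{DT}, call $C$ \emph{pathological} if for $\lambda_{d-1}$-almost
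every $\x$ the derivative $\partial_1\cdots\partial_{d-1}C(\x,y)$ fails to exist
for a dense set of $y\in(0,1)$.

\begin{corollary}\label{cor:der}
If the atoms of $\rho$ are dense in $(0,\infty)$, then $C$ is pathological. If
$\rho$ is atomless, then $\partial_1\cdots\partial_{d-1}C$ exists everywhere in
$(0,1)^d$.
\end{corollary}
\begin{proof}
Being convex, $\varphi$ is differentiable outside a countable set, so
Theorem~\ref{thm:der} applies to almost every $\x$. In the first case
$b=\infty$, and the derivative fails to exist at $y=\psi(r-a(\x))$ for every atom
$r>a(\x)$. These points are dense in $(0,1)$. In the second case $\psi$ is
differentiable on $(0,\infty)$ even for $d=2$. Then $\varphi$ is differentiable
on $(0,1)$, and Theorem~\ref{thm:der} applies at every point.
\end{proof}

\section{Baire category results}\label{sec:cat}
We first construct two dense families by perturbing $R$.

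\begin{lemma}\label{lem:dense}
Each of the following families is dense in $\Car$:
\begin{enumerate}
\item[(a)] the copulas $C_R$ for which the law of $R$ is atomless;
\item[(b)] the copulas $C_R$ for which $R$ is rational and takes each positive
rational value with positive probability.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $R_n$ and $R$ take values in $(0,\infty)$ and that $R_n\to R$
almost surely. By \eqref{eq:W} and dominated convergence, their generators
satisfy $\psi_n(z_n)\to\psi(z)$ whenever $z_n\to z$ in $[0,\infty)$. Take one
$\bS$ independent of all these variables. Then $\psi_n(R_nS_i)\to\psi(RS_i)$
almost surely for each $i$. By Lemma~\ref{lem:rep}, $\mu_{C_{R_n}}\to\mu_{C_R}$
weakly, that is, $C_{R_n}\to C_R$.

Now let $R$ be given. Choose $V$ uniform on $(0,1)$ and $Q$ with a law as in
(b), such that $R,V,Q$ are independent. The variables
\[
R+\frac{V}{n}\qquad\text{and}\qquad
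\frac{\lceil nR\rceil}{n}\,\mathbf{1}_{\{V>1/n\}}+Q\,\mathbf{1}_{\{V\le1/n\}}
\]
are as in (a) and (b), respectively, and both converge to $R$ almost surely.
\end{proof}

The second lemma does not involve the Archimedean structure.

\begin{lemma}\label{lem:gdelta}
The following sets are $G_\delta$ in $\Cd$:
\begin{gather*}
\mathcal{F}=\{C:\operatorname{supp}\mu_C=\I^d\},\qquad
\mathcal{S}=\{C:\mu_C\perp\lambda_d\},\\
\mathcal{L}=\{C:\mu_C(\{C=t\})=0\text{ for all }t\in\I\}.
\end{gather*}
\end{lemma}
\begin{proof}
By \eqref{eq:port}, the set $\{C:\mu_C(O)>c\}$ is open for every open
$O\subseteq\I^d$ and every $c$. The set $\mathcal{F}$ is the intersection of the
sets $\{C:\mu_C(O)>0\}$ over a countable base of non-empty open sets $O$.
Moreover,
\[
\mathcal{S}=\bigcap_{k\ge1}\ \bigcup_{O\text{ open},\ \lambda_d(O)<2^{-k}}
\{C:\mu_C(O)>1-2^{-k}\}.
\]
Here $\subseteq$ follows from outer regularity of $\lambda_d$. Conversely, given
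such a set $O_k$ for each $k$, the set $\limsup_kO_k$ has $\lambda_d$-measure
$0$ and $\mu_C$-measure $1$.

The complement of $\mathcal{L}$ is the union of the sets
\[
\mathcal{A}_k=\{C:\mu_C(\{C=t\})\ge1/k\text{ for some }t\in\I\},\qquad k\ge1,
\]
and we show that these are closed. Let $C_n\to C$ with
$\mu_{C_n}(\{C_n=t_n\})\ge1/k$. Passing to a subsequence, assume $t_n\to t$. For
$\varepsilon>0$, the closed set $F_\varepsilon=\{|C-t|\le\varepsilon\}$ contains
$\{C_n=t_n\}$ for all large $n$. So $\mu_C(F_\varepsilon)\ge1/k$ by
\eqref{eq:port}, and letting $\varepsilon\downarrow0$ gives $C\in\mathcal{A}_k$.
\end{proof}

The space $(\Car,d_\infty)$ is not complete. The third lemma serves only to make
Baire's theorem available in it.

\begin{lemma}\label{lem:baire}
The set $\Car$ is $G_\delta$ in $\Cd$.
\end{lemma}
\begin{proof}
Put $\delta_C(t)=C(t,\dots,t)$ and
$\mathcal{D}=\{C:\delta_C(t)<t\text{ for all }t\in(0,1)\}$. This set is
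$G_\delta$, because requiring the inequality on $[1/k,1-1/k]$ is an open
condition. It contains $\Car$, as $\psi(d\,\varphi(t))<t$ for $t\in(0,1)$. Since
closed sets are $G_\delta$, it suffices to show
$\overline{\Car}\cap\mathcal{D}\subseteq\Car$.

Let $C_n\in\Car$ converge to $C\in\mathcal{D}$, and choose generators with
$\psi_n(1)=1/2$. By Helly's selection theorem, a subsequence converges pointwise
on $(0,\infty)$ to a function $\psi$. This function is non-increasing and
convex, hence continuous. For $\z\in(0,\infty)^d$ we have
$C_n(\psi_n(z_1),\dots,\psi_n(z_d))=\psi_n(|\z|)$ by \eqref{eq:arch}, where both
sides vanish if some $\psi_n(z_i)$ does. In the limit,
\begin{equation}\label{eq:limit}
C(\psi(z_1),\dots,\psi(z_d))=\psi(|\z|).
\end{equation}
In particular $\delta_C(\psi(z))=\psi(dz)$. The limits
$\psi(0):=\lim_{z\downarrow0}\psi(z)\ge1/2$ and
$\psi(\infty):=\lim_{z\to\infty}\psi(z)\le1/2$ are therefore fixed points of
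$\delta_C$, so they equal $1$ and $0$. A convex function decreasing to $0$
decreases strictly while it is positive, so $\psi$ is a generator. Taking
$z_i=\varphi(x_i)$ in \eqref{eq:limit} gives \eqref{eq:arch} on $(0,1)^d$, and
by continuity on $\I^d$.
\end{proof}

We can now prove the main result, which contains \cite[Corollary 6.14]{DT}.

\begin{theorem}\label{thm:main}
For every $d\ge2$, the set of all $C\in\Car$ satisfying
\[
\operatorname{supp}\mu_C=\I^d,\qquad \mu_C^{dis}=0,\qquad \mu_C^{abs}=0,
\qquad \mu_C\perp\lambda_d
\]
is co-meager, dense and of second category in $(\Car,d_\infty)$. Thus a typical
$d$-dimensional Archimedean copula has full support and is singular. In
particular, it has no discrete component and is not absolutely continuous.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mass}(i)--(iii), family (b) of Lemma~\ref{lem:dense} lies in
$\mathcal{F}\cap\mathcal{S}$ and family (a) lies in $\mathcal{L}$. By
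Lemma~\ref{lem:gdelta}, the sets $\Car\cap\mathcal{F}\cap\mathcal{S}$ and
$\Car\cap\mathcal{L}$ are therefore dense $G_\delta$ sets in $\Car$, and their
intersection $\mathcal{G}$ is co-meager. By Lemma~\ref{lem:mass}(iii) and (iv),
every $C\in\mathcal{G}$ has all four properties. Lemma~\ref{lem:baire} and
Baire's theorem show that $\mathcal{G}$ is dense and of second category.
\end{proof}

Finally, we recover the statements of \cite{DT} on strictness and on the size of
the pathological family.

\begin{corollary}
A typical $C\in\Car$ is strict, and its derivative
$\partial_1\cdots\partial_{d-1}C$ exists everywhere in $(0,1)^d$. The
pathological copulas form a dense but meager subset of $\Car$.
\end{corollary}
\begin{proof}
Let $C=C_R\in\mathcal{G}$. If $b$ were finite, then $t=\psi(b/d)>0$ would satisfy
$\mu_C([0,t]^d)=\psi(b)=0$, contradicting full support. By
Lemma~\ref{lem:mass}(iii), $\rho$ is atomless, so Corollary~\ref{cor:der} gives
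the derivative everywhere in $(0,1)^d$. Hence no element of $\mathcal{G}$ is
pathological. By the same corollary, every member of the dense family (b) of
Lemma~\ref{lem:dense} is pathological.
\end{proof}

\end{document}
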